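# Sharp limits of randomizing the validation curve: worst-case selective inference with Gaussian scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovic, Xia and Taylor (2017) obtain inference after cross-validation or AIC by adding noise to the vector of the $L$ models' quality values. We determine how far this device can be improved. We work in its Gaussian limit, with variances at most one, in the worst case over means and covariances. The target is the expected quality of a selected model. The selection rule is any randomized function of the quality vector alone, while the confidence interval may also use the covariance.

For one selected model and regret at most $\Delta\ge\sqrt{2\log L}$, the shortest guaranteed interval length has order $1+w$, where $w=\Delta-\sqrt{\Delta^2-2\log L}$. It is asymptotic to $w$ when $w\to\infty$ and then the marginal coverage tends to one. Gumbel noise attains this frontier. In the same limit, Gaussian noise of fixed scale $\tau$ misses it by exactly the factor $1+\tau/\sqrt{1+\tau^2}$.

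For $K\le L/2$ selected models, conditional coverage and $\Delta\ge2\sqrt{\log(L/K)}$, the optimal expected length has order $1+\sqrt K\log(L/K)/\Delta$, and Gaussian noise attains this order. Data splitting gives bounded length at the same regret. No choice of noise made without the covariance closes this gap.

## 1. Introduction

Many model selection procedures compute one quality value per candidate, such as a cross-validated error or an AIC value, and keep the best candidates. Inference afterwards has to account for this choice. Markovic, Xia and Taylor (2017) add independent noise to the vector of quality values, which we call the *curve*. They keep the best one or the best $K$ models, and invert a Gaussian pivot conditional on the outcome.

The selection step is attractive because it needs nothing but the curve. It differs in this respect from data splitting and randomized response, where the noise inherits the correlation between the models. We ask what this convenience costs, and whether a different noise law, a data-dependent noise level or a cleverer function of the curve would cost less.

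We work in the Gaussian limit on which the pivot is based, with standard errors at most one. A rule is judged by its *regret* $\Delta$, the expected quality lost relative to the best choice, and by the length of an interval for the expected quality of a selected model. Both are taken in the worst case over means and covariances. We obtain three results.

1. **An exact frontier for one model.** Let $\Delta\ge\sqrt{2\log L}$, and let $w$ be the smaller root of
$$\Delta=\frac{\log L}{w}+\frac w2 .$$
After any rule that sees only the curve, intervals need length of order $1+w$, even for marginal coverage. As $w\to\infty$ and then the coverage tends to one, the necessary length is asymptotic to $w$. Gumbel noise attains it.

2. **The exact loss of Gaussian noise.** In the same limit, Gaussian noise of fixed scale $\tau$ needs intervals $1+\tau/\sqrt{1+\tau^2}$ times as long as the best rule with the same regret. So the original proposal can be improved, but by a factor smaller than two.

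3. **A further factor $\sqrt K$ for $K$ models.** Let $K\le L/2$ and $\Delta\ge2\sqrt{\log(L/K)}$. With coverage conditional on the selected set, the optimal expected length has order $1+\sqrt K\log(L/K)/\Delta$. Gaussian noise and the original pivot attain this order.

At $\Delta=2\sqrt{\log(L/K)}$, conditional intervals therefore need length of order $\sqrt{K\log(L/K)}$, whereas splitting the data in half gives bounded length.

This runs against the usual comparison. Randomizing the *data* improves on splitting (Fithian, Sun and Taylor, 2014; Tian and Taylor, 2018), and Kivaranovic and Leeb (2020) bound the resulting intervals by those of the corresponding split. For the unrandomized winner, Andrews, Kitagawa and McCloskey (2024) and Shi and Barber (2026) construct intervals. Hoff and Tokdar (2025) show that exact conditional coverage then forces infinite expected width. These works fix the selection rule.

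Noise on the scores themselves is studied by Russo and Zou (2016) and Zrnic and Jordan (2023). The closest recent work is Bakshi, Gao, Gao and Panigrahi (2026). They select winners by an adaptive version of the exponential mechanism of McSherry and Talwar (2007), bound its regret, and prove conditional validity. These are guarantees for particular rules. We know of no earlier lower bound over all rules based on the curve and all intervals.

Similar rates occur in differential privacy. Epasto, Mahdian, Mirrokni and Zampetakis (2020) show that the product of the regret and the Lipschitz constant of a soft maximum, in suitable metrics, is at least of order $\log L$. Steinke and Ullman (2017) find a factor $\sqrt K\log L$ in private top-$K$ selection. Those bounds constrain stable rules, and a rule need not be stable to admit short intervals. We assume no stability or continuity, although we share with Steinke and Ullman the idea of giving the candidates independent random means.

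### 1.1 Outline

Section 2 sets up the problem. Section 3 treats one selected model and Section 4 treats $K$ models. All proofs are in Appendix A.

## 2. A framework for selection from a quality curve

We reverse the sign of the error curve and multiply it by $\sqrt n$, so that large values are good. Before any noise is added, we observe
$$S\sim\mathcal N(\mu,\Sigma)\ \text{ in }\mathbb R^L,\qquad \max_l\Sigma_{ll}\le1,\qquad L\ge2. \tag{1}$$
A pair $(\mu,\Sigma)$ is an *instance*. We allow singular $\Sigma$, as arises when two models have asymptotically the same residuals.

**Example.** Every instance with unit variances is a limit of AIC curves. Take unit vectors $a_l\in\mathbb R^n$ with Gram matrix $\Sigma$, all orthogonal to a unit vector $e$. Let $y\sim\mathcal N(\sqrt n\,e,I_n)$. Let model $l$ have the single predictor $e\cos\varphi_l+a_l\sin\varphi_l$, where $\varphi_l=\pi/4-\mu_l/\sqrt n$. Its residual sum of squares satisfies $-\mathrm{RSS}_l/\sqrt n=\mu_l+a_l^\top y+o_P(1)$, up to a term common to all models.

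We use the following definitions.

- A *curve rule* selects a set $\widehat A$ of $K$ indices as a function of $(S,U)$. Here $U$ is independent of $S$, and neither its law nor the function depends on the instance. For $K=1$ we write $\widehat A=\{\hat l\}$. This covers additive noise with any prespecified joint law, and noise whose law depends on $S$, as in Bakshi et al. (2026).

- The *regret* of a rule is
$$\sup_{(\mu,\Sigma)}\ \frac1K\,\mathbb E\Big[\max_{|A|=K}\sum_{l\in A}\mu_l-\sum_{l\in\widehat A}\mu_l\Big].$$

- A *confidence set* $\mathcal C_l\subset\mathbb R$ for $\mu_l$, $l\in\widehat A$, is any jointly measurable function of $(S,U,\Sigma)$. Its Lebesgue measure is $|\mathcal C_l|$. The sets have *conditional coverage* $1-\alpha$ if $\mathbb P\{\mu_l\in\mathcal C_l\mid\widehat A=A\}\ge1-\alpha$ for every instance, every $A$ of positive probability and every $l\in A$. For $K=1$ we write $\mathcal C=\mathcal C_{\hat l}$. *Marginal coverage* is the weaker requirement that $\mathbb P\{\mu_{\hat l}\in\mathcal C\}\ge1-\alpha$ at every instance.

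Throughout, $\alpha\in(0,1)$ and $H=\log(L/K)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_{\alpha/2}=\bar\Phi^{-1}(\alpha/2)$. Positive constants $c,C$ depend only on their subscripts.

### 2.1 Selective intervals

We recall the pivot of Markovic et al. (2017) that marginalizes over the noise. Let $\pi_A(s)=\mathbb P\{\widehat A=A\mid S=s\}$. After observing $\widehat A=A$, choose a target statistic $T\sim\mathcal N(\theta,1)$ that is jointly Gaussian with $S$, with $(T,S)$ independent of $U$. Put $\Gamma=\mathrm{Cov}(S,T)$, so that $\|\Gamma\|_\infty\le1$. Given $\widehat A=A$ and $S-\Gamma T$, the quantity
$$\mathcal P_\theta=\frac{\int_{-\infty}^0\phi(T+r-\theta)\,\pi_A(S+r\Gamma)\,dr}{\int_{-\infty}^\infty\phi(T+r-\theta)\,\pi_A(S+r\Gamma)\,dr} \tag{2}$$
is uniform on $(0,1)$. Hence the *selective interval* $\{\theta:\alpha/2\le\mathcal P_\theta\le1-\alpha/2\}$ has conditional coverage $1-\alpha$.

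For $\mu_l$, take $T=S_l/\sqrt{\Sigma_{ll}}$ and multiply the interval by $\sqrt{\Sigma_{ll}}\le1$. If $\Sigma_{ll}=0$, report $\{S_l\}$.

### 2.2 Data splitting as a benchmark

Let $\omega\sim\mathcal N(0,I_L)$. Select the $K$ largest entries of $S+\tau\Sigma^{1/2}\omega$, and base inference on the independent vector $S-\tau^{-1}\Sigma^{1/2}\omega$. This is the Gaussian form of data splitting (Rasines and Young, 2023). It has conditional coverage, and
$$\text{regret}\le\sqrt{2(1+\tau^2)H},\qquad \text{length}\le2z_{\alpha/2}\sqrt{1+\tau^{-2}}. \tag{3}$$
The regret bound is the calculation (10) below. This rule uses $\Sigma$, so it is not a curve rule.

## 3. Inference after choosing one model

In this section $K=1$ and $\Delta\ge\sqrt{2\log L}$, which is the usual regret bound for the unrandomized maximizer. Put
$$w=w(L,\Delta)=\Delta-\sqrt{\Delta^2-2\log L}\ \in\ \Big[\frac{\log L}{\Delta},\frac{2\log L}{\Delta}\Big].$$
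Let $W_\alpha(\hat l)$ be the infimum of all $W$ such that some confidence set with $|\mathcal C|\le W$ has marginal coverage $1-\alpha$ after the rule $\hat l$. Let $W_\alpha(L,\Delta)$ be the infimum of $W_\alpha(\hat l)$ over curve rules with regret at most $\Delta$.

### 3.1 A lower bound for every curve rule

**Theorem 1 (Lower bound for one model).** *For each $\eta\in(0,1)$ there are positive constants $\alpha_\eta,w_\eta,c_\eta$ such that the following hold for every curve rule with regret at most $\Delta$ and every confidence set $\mathcal C$.*

*(a) If $w\ge w_\eta$ and $|\mathcal C|\le(1-\eta)w$ always, then $\mathbb P\{\mu_{\hat l}\notin\mathcal C\}>\alpha_\eta$ at some instance.*

*(b) At some instance, $\mathbb P\{\mu_{\hat l}\in\mathcal C,\ |\mathcal C|\le c_\eta(1+w)\}\le\eta$.*

*Both parts remain true if all instances, including those defining the regret, are required to have unit variances and nonnegative correlations.*

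The construction places the models in hidden groups. Models in group $g$ share a Gaussian term $Z_g$, and each has its own offset, drawn from an exponential law of rate $\beta$. A sufficiently high score then belongs to group $g$ with probability proportional to $e^{\beta Z_g}$, whatever its value.

So any curve rule that picks a high score runs the exponential mechanism on the groups. It lands on a group with nearly the largest $Z_g$, whose mean we make uncertain over a range of nearly $\beta$. A rule can escape by picking a low score, but that loses nearly $(\log L)/\beta+\beta/2$.

**Remarks.**

– Part (b) gives a lower bound of order $1+w$ on expected length at every coverage level. Taking $\mathcal C$ to be an interval around an estimator, it also bounds the error of every bias correction of the winning score.

– Since the variances can be taken equal to one, giving the rule the standard error of each score does not help. What it lacks is the correlations.

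### 3.2 Gumbel noise attains the bound

Adding independent Gumbel noise of scale $1/\beta$ to the scores and maximizing selects $l$ with probability proportional to $e^{\beta S_l}$.

**Theorem 2 (Inference after Gumbel noise).** *For every $\beta>0$, this rule has the following properties.*

*(a) Its regret is at most $(\log L)/\beta+\beta/2$.*

*(b) With $r=C_\alpha(1+\sqrt\beta)$, the interval $[S_{\hat l}-\beta-r,\ S_{\hat l}+r]$ has marginal coverage $1-\alpha$.*

*(c) The selective interval for $\mu_{\hat l}$ has length at most $2\beta+2z_{\alpha/2}$. If all correlations are nonnegative, it has length at most $\beta+2z_{\alpha/2}$.*

Part (a) is the familiar exponential weights calculation (Cesa-Bianchi and Lugosi, 2006). Part (c) is an elementary consequence of a Lipschitz log selection probability, a property already exploited by Tian and Taylor (2018). Their role here is to show that the constant in Theorem 1 is the right one.

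Taking $\beta=w$ in Theorem 2 and combining it with Theorem 1 gives the frontier.

**Corollary 1 (The frontier).** *We have $c_\alpha(1+w)\le W_\alpha(L,\Delta)\le w+C_\alpha(1+\sqrt w)$, and*
$$\lim_{\alpha\to0}\ \liminf_{w\to\infty}\ \frac{W_\alpha(L,\Delta)}{w}=1,$$
*where the inner limit is over all pairs $(L,\Delta)$ with $\Delta\ge\sqrt{2\log L}$.*

By Theorem 2(c), the same limit holds for conditional coverage when the instances are restricted to nonnegative correlations.

### 3.3 The loss from Gaussian noise

**Proposition 1 (Inference after Gaussian noise).** *Fix $\tau>0$, and let $\hat l$ maximize $S_l+\tau\omega_l$, where $\omega\sim\mathcal N(0,I_L)$. Put*
$$\Delta_\tau=\sqrt{2(1+\tau^2)\log L},\qquad w_\tau=\sqrt{\frac{2\log L}{1+\tau^2}}.$$
*As $L\to\infty$, the regret is asymptotic to $\Delta_\tau$, and $\limsup W_\alpha(\hat l)/w_\tau\le1$ for every $\alpha$. Moreover,*
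$$\lim_{\alpha\to0}\ \liminf_{L\to\infty}\ \frac{W_\alpha(\hat l)}{w_\tau}=1.$$

Since $w(L,\Delta_\tau)=(\sqrt{1+\tau^2}-\tau)\sqrt{2\log L}$, the loss relative to the best curve rule is
$$\frac{w_\tau}{w(L,\Delta_\tau)}=1+\frac{\tau}{\sqrt{1+\tau^2}}<2 .$$

## 4. Inference after choosing $K$ models

In their treatment of AIC, Markovic et al. (2017) keep the $K$ best models and condition on that set. Each retained model carries some information about the shared noise, and this information adds up.

**Theorem 3 (Lower bound for $K$ models).** *Let $1\le K\le L/2$ and $\Delta\ge\sqrt{2H}$. For every curve rule with regret at most $\Delta$, and all confidence sets with conditional coverage $1-\alpha$, some instance satisfies*
$$\mathbb E\Big[\frac1K\sum_{l\in\widehat A}|\mathcal C_l|\Big]\ge c_\alpha\Big(1+\frac{\sqrt K\,H}{\Delta}\Big).$$

**Theorem 4 (Gaussian noise attains the rate).** *Let $1\le K\le L/2$ and $\tau>0$, and select the $K$ largest entries of $S+\tau\omega$. The regret is at most $\sqrt{2(1+\tau^2)H}$. At every instance, and for every target statistic chosen as a function of $\widehat A$, the selective interval has expected length at most $C_\alpha(1+\sqrt{KH}/\tau)$.*

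For $\Delta\ge2\sqrt H$, take $\tau=\Delta/(2\sqrt H)\ge1$. The regret is then at most $\Delta$, and the two theorems match up to constants depending on $\alpha$.

**Remarks.**

– To obtain conditional intervals of bounded length, a curve rule must accept regret of order $\sqrt K\log(L/K)$. By (3), splitting needs only order $\sqrt{\log(L/K)}$. For one model among all subsets of $p$ predictors, the worst-case costs on the original scale are $p/\sqrt n$ and $\sqrt{p/n}$.

– Unlike Theorem 1, Theorem 3 uses instances with unequal variances, and it applies the regret bound at $\Sigma=0$. It concerns rules that do not see the standard errors.

## 5. Conclusion

Among rules that see only the curve, Gaussian randomization is optimal in order for $K\le L/2$ and $\Delta\ge2\sqrt{\log(L/K)}$. For one model and a fixed noise scale, the best possible improvement is asymptotically a factor below two, and Gumbel noise achieves it.

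A larger improvement requires more than the curve. The covariance is already estimated in order to compute the pivot, so a natural remedy is to use it in the noise as well, as in Section 2.2.

Our results are worst-case statements in the Gaussian model (1), and the lower bounds concern the quality of the selected models. They do not say that a particular family, such as a Lasso path, is this hard. We have also not studied the error of the Gaussian approximation when $L$ grows with $n$.

## Appendix A. Proofs

Both lower bounds draw the instance at random, independently of $U$, and bound an average over instances.

One simple prior handles the constant terms. Take $\mu=\theta\mathbf 1$ and $\Sigma=\mathbf 1\mathbf 1^\top$, with $\theta\sim\mathcal N(0,1)$. The posterior density of $\theta$ is at most one, so every confidence set satisfies
$$\mathbb P\{\theta\in\mathcal C_l\mid S,U\}\le|\mathcal C_l|. \tag{4}$$

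### A.1 Proof of Theorem 1

**The construction.** Fix $\gamma\in(0,1)$ and $\epsilon\in(0,1/10)$. Put
$$\beta=\gamma w,\qquad \delta=\epsilon\beta,\qquad b=\beta-\delta,\qquad N=\int_\delta^b e^{t^2/2}dt,\qquad m=\lceil N\rceil .$$
Limits are taken as $\beta\to\infty$, uniformly in $L$ and in the rule. Note that $\beta^2\le2\log L$ and $N\sim e^{b^2/2}/b$.

For $g=1,\dots,m$, independently draw $\theta_g$ from the density $e^{t^2/2}/N$ on $[-b,-\delta]$, and then $Z_g\sim\mathcal N(\theta_g,1)$. Independently give each model $l$ an offset $\xi_l$, exponential with rate $\beta$, and a label $g_l$. The label is $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,m\}$.

If $g_l\ge1$, set
$$S_l=\xi_l+Z_{g_l},\qquad \mu_l=\xi_l+\theta_{g_l}.$$
If $g_l=0$, set $\mu_l=-b$ and draw $S_l\sim\mathcal N(-b,1)$ independently. Given the labels, the offsets and $\theta$, this is an instance with unit variances and correlations in $\{0,1\}$. Its covariance depends only on the labels.

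We use two conditional laws. First, given $(Z,S,U)$, the label $g_l$ has probabilities proportional to
$$\phi(S_l+b)\quad\text{for }g=0,\qquad \frac\beta m e^{-\beta(S_l-Z_g)}1\{Z_g\le S_l\}\quad\text{for }g\ge1. \tag{5}$$
Because $\hat l$ is a function of $(S,U)$, formula (5) with $l=\hat l$ also gives the law of $\hat g=g_{\hat l}$.

Second, $(\theta_g,Z_g)$ has density $\phi(z)e^{tz}/N$. Therefore, given $(Z,S,U)$, the labels and the offsets,
$$\theta_g\text{ has density proportional to }e^{tZ_g}\text{ on }[-b,-\delta]. \tag{6}$$
The set $\mathcal C$ is fixed under this conditioning.

The density of $Z_g$ is $f(z)=N^{-1}\phi(z)\int_\delta^b e^{-tz}dt$. For large $\beta$ it satisfies
$$\begin{aligned}
mf(z)&\le\beta e^{-\delta z}&&(z\ge0),\\
mf(z)&\le\beta e^{-bz}\ \text{ and }\ f(z)\le2\beta^2\phi(z+b)&&(z\le0),\\
mf(z)&\ge\beta/6&&(-1\le z\le0).
\end{aligned}$$
Let $Z^*=\max_gZ_g$. For fixed $R>0$ and large $\beta$, these bounds give
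$$\begin{gathered}
\mathbb P\{Z^*>R/\beta\}\le\frac{e^{-\epsilon R}}\epsilon,\qquad
\mathbb P\Big\{Z^*<-\frac{\epsilon R}{2\beta}\Big\}\le e^{-\epsilon R/12},\\
\mathbb E\sum_g e^{\beta Z_g}1\{Z_g<-R/\beta\}\le\frac{e^{-\epsilon R}}\epsilon .
\end{gathered} \tag{7}$$

**Step 1: the rule picks a leading group or a poor model.** Let $E_R=\{\hat g\ge1,\ |Z_{\hat g}|\le R/\beta\}$. We claim that for each $\zeta>0$ there is an $R$ such that, for all large $\beta$,
$$\mathbb P\big(E_R^c\cap\{\mu_{\hat l}>-b+2\delta\}\big)\le\zeta. \tag{8}$$
On this event $\hat g\ge1$, and either $\theta_{\hat g}>-b+\delta$ or $\xi_{\hat l}>\delta$. Once $R/\beta\le\delta$, one of the following four cases must occur.

1. $Z^*>R/\beta$. This is bounded in (7).

2. $Z_{\hat g}<-R/\beta$ and $\theta_{\hat g}>-b+\delta$. By (6), $\theta_{\hat g}+b$ is then an exponential variable of rate at least $R/\beta$, truncated from above. The probability is at most $e^{-\epsilon R}$.

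3. $Z_{\hat g}<-R/\beta$ and $S_{\hat l}\ge Z^*$. By (5), the conditional probability is at most $\sum_g e^{\beta(Z_g-Z^*)}1\{Z_g<-R/\beta\}$. By (7), the probability is at most $e^{-\epsilon R/12}+e^{-\epsilon R/2}/\epsilon$.

4. $\hat g\ge1$, $\xi_{\hat l}>\delta$ and $S_{\hat l}\le\delta$. Write $s=S_{\hat l}$ and compare with the label $0$ in (5). The conditional probability is at most
$$\frac\beta m\sum_g\frac{e^{-\beta(s-Z_g)}}{\phi(s+b)}1\{Z_g+\delta\le s\le\delta\}\ \le\ \frac\beta m\sum_g\frac{e^{-\beta\delta}}{\phi(Z_g+\beta)}1\{Z_g\le0\},$$
because $e^{-\beta s}/\phi(s+b)$ decreases on $s\le\delta$. The expectation of the right side is at most $2\beta^3\int_{-\infty}^0e^{\delta z-\delta^2/2}dz=o(1)$.

Taking $R$ large proves (8).

**Step 2: poor models cannot be picked too often.** Let $x_0=(\log L)/\beta-\beta/2\ge0$. With probability at least $1-e^{-\delta}$, some group has $\theta_g\ge-2\delta$. The first such group contains a model with $\xi_l\ge x_0$, except with probability at most
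$$\exp\{-Le^{-\beta x_0}/(2m)\}=\exp\{-e^{\beta^2/2}/(2m)\}=o(1).$$
Thus $\max_l\mu_l\ge x_0-2\delta$ with probability $1-o(1)$.

When this holds, a choice with $\mu_{\hat l}\le-b+2\delta$ loses at least
$$\frac{\log L}\beta+\frac\beta2-5\delta\ \ge\ (1-5\epsilon)\Big(\frac{\log L}\beta+\frac\beta2\Big)\ \ge\ (1-5\epsilon)\frac{1+\gamma^2}{2\gamma}\,\Delta .$$
The last step uses $\Delta=(\log L)/w+w/2$ and $(\log L)/w\ge w/2$. Markov's inequality and (8) now give, for all large $w$,
$$\mathbb P(E_R)\ge p:=1-\frac{2\gamma}{(1-5\epsilon)(1+\gamma^2)}-2\zeta .$$

**Step 3: the mean of a leading group is uncertain.** On $E_R$, by (6), the conditional density of $\mu_{\hat l}$ is supported on an interval of length $\ell=(1-2\epsilon)\gamma w$. There it lies between $e^{-R}/\ell$ and $e^R/\ell$.

For (a), take $\gamma=1-\eta/4$. Then take $\epsilon\le\eta/8$ and $\zeta$ small enough that $p>0$. We have $(1-\eta/2)w\le\ell\le w$. A set of measure at most $(1-\eta)w$ therefore misses $\mu_{\hat l}$ with average probability at least $pe^{-R}\eta/2$. Let $\alpha_\eta$ be half of this number.

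For (b), take $\epsilon=1/20$, and take $\gamma,\zeta$ small enough that $p\ge1-\eta/2$. Then, on average over instances,
$$\mathbb P\{\mu_{\hat l}\in\mathcal C,\ |\mathcal C|\le\eta e^{-R}\ell/2\}\le\eta .$$
This proves (b) when $w$ exceeds a constant depending on $\eta$. For smaller $w$ it follows from (4). ∎

### A.2 Proof of Theorem 2

Write $X=S-\mu$.

**(a)** Let $p_l$ be the selection probabilities given $S$, and let $\mathcal H$ be their entropy. Then
$$\beta\sum_lp_lS_l+\mathcal H=\log\sum_le^{\beta S_l}\ge\beta\max_lS_l,\qquad \beta\sum_lp_lX_l+\mathcal H\le\log\sum_le^{\beta X_l}.$$
The last expression has mean at most $\log L+\beta^2/2$. Subtract the two inequalities and take expectations.

**(b)** Let $Q(t)=\log\sum_le^{\beta\mu_l+tX_l}$, and let $p_l(t)=e^{\beta\mu_l+tX_l-Q(t)}$. Gaussian integration by parts, as in the standard free energy calculation for spin glasses, gives
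$$\frac d{dt}\mathbb EQ(t)=t\,\mathbb E\Big[\sum_lp_l(t)\Sigma_{ll}-p(t)^\top\Sigma\,p(t)\Big].$$
The bracket lies in $[0,1]$. With $h=1+\sqrt\beta$, it follows that
$$\mathbb E[Q(\beta+h)-Q(\beta)]\le\beta h+\frac{h^2}2,\qquad \mathbb E[Q(\beta-h)-Q(\beta)]\le\frac{h^2}2 .$$
The Gaussian Poincaré inequality gives $\mathrm{Var}\,Q(t)\le t^2$. Each of the two differences therefore has standard deviation at most $2\beta+h\le3h^2$. Finally,
$$\mathbb E[e^{\pm hX_{\hat l}}\mid S]=e^{Q(\beta\pm h)-Q(\beta)} .$$
Apply Chebyshev's inequality to the differences and then Markov's inequality given $S$. Each of the events $\{X_{\hat l}>\beta+r\}$ and $\{X_{\hat l}<-r\}$ has probability at most $\alpha/2$ when $r\ge h/2+6h/\sqrt\alpha+\log(4/\alpha)/h$.

**(c)** The derivative of $\log\pi_{\{l\}}(S+r\Gamma)$ in $r$ is $\beta$ times the difference between $\Gamma_l$ and a weighted average of the entries of $\Gamma$. It lies in a fixed interval $[a,a+B]$, where $B=\beta(\max_k\Gamma_k-\min_k\Gamma_k)$. Likelihood ratio ordering in (2) gives
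$$\Phi(T-\theta-a-B)\le\mathcal P_\theta\le\Phi(T-\theta-a).$$
So the selective interval has length at most $B+2z_{\alpha/2}$. We always have $B\le2\beta$, and $B\le\beta$ when $\Gamma$ has nonnegative entries. ∎

### A.3 Proof of Proposition 1

**Regret.** The upper bound is (10) below. For the lower bound, take $\Sigma=I$, $\mu_1=(1-\eta)\Delta_\tau$ and all other means zero. Model 1 is then selected with probability $o(1)$.

**Upper bound on length.** All $O_P(1)$ terms below are uniform over $L$ and instances. Write $X=S-\mu$. We first show that for every $a\in\mathbb R^L$,
$$\mathbb E\max_l(a_l+X_l)\le\mathbb E\max_l(a_l+\omega_l)+C. \tag{9}$$
Choose $u$ with $\sum_l\bar\Phi(u-a_l)=1/2$, so that $u\ge\max_la_l$. The first maximum exceeds $u$ with probability at most $1/2$. The second does so with probability at least $1-e^{-1/2}$. Both have variance at most one, so Chebyshev's inequality gives (9).

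Let $G(x,y)=\max_l(\mu_l+xX_l+y\omega_l)$, which has variance at most $x^2+y^2$. Fix $0<\epsilon<\tau$, and put $x=\sqrt{1+\epsilon^2}$ and $y=\sqrt{\tau^2-\epsilon^2}$. With independent copies $X'$ and $\omega'$, we have $xX\overset d=X+\epsilon X'$ and $\tau\omega\overset d=y\omega+\epsilon\omega'$.

Applying (9) given $(X,\omega)$ yields $\mathbb EG(x,y)\le\mathbb EG(1,\tau)+C\epsilon$. Hence
$$(x-1)X_{\hat l}-(\tau-y)\omega_{\hat l}\le G(x,y)-G(1,\tau)\le O_P(1).$$
A union bound gives $X_{\hat l}+\tau\omega_{\hat l}\le\Delta_\tau+O_P(1)$. Eliminating $\omega_{\hat l}$, we obtain
$$X_{\hat l}\le\frac{\Delta_\tau}{1+\tau(x-1)/(\tau-y)}+O_P(1).$$
The denominator tends to $1+\tau^2$ as $\epsilon\to0$, and $\Delta_\tau/(1+\tau^2)=w_\tau$.

In the other direction, Jensen's inequality gives $\mathbb EG(1,\tau)\ge\mathbb EG(0,\tau)$. Thus $X_{\hat l}\ge G(1,\tau)-G(0,\tau)\ge-O_P(1)$. The two bounds on $X_{\hat l}$ prove the upper bound.

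**Lower bound on length.** Use the variables $(\theta_g,Z_g)$ of A.1 with $\beta=w_\tau$. Give each group $k=\lfloor L/m\rfloor$ models with $S_l=Z_g$ and $\mu_l=\theta_g$. Give the remaining models means so negative that they are selected with probability $o(1)$.

Choose $u$ with $k\bar\Phi(u)=1$. For large $L$ we have
$$\log k\ge\frac{\tau^2\beta^2}2+\frac{\beta^2-b^2}2-\log2,$$
and hence $u\ge\tau\beta$. The selected group maximizes $Z_g+Y_g$, where $Y_g=\tau(\max_{l\text{ in group }g}\omega_l-u)$ is independent of $Z$. We have $\mathbb P\{Y_g\ge0\}\ge1-e^{-1}$, and $\mathbb P\{Y_g>t\}\le e^{-\beta t}$ for $t\ge0$.

By (7), $\max_g(Z_g+Y_g)\ge-\epsilon R/(2\beta)$ with probability at least $(1-e^{-1})(1-e^{-\epsilon R/12})$. Again by (7), some group with $Z_g<-R/\beta$ reaches this level with probability at most $e^{-\epsilon R/2}/\epsilon$.

Together with the first bound in (7), this gives $\mathbb P(E_R)\ge1/2$ for large $R$ and $L$. Step 3 of A.1 now applies with $\ell=(1-2\epsilon)w_\tau$, and $\epsilon$ is arbitrarily small. ∎

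### A.4 Proof of Theorem 3

By (4), the average length is at least $1-\alpha$ at some instance. It remains to prove a bound of order $\sqrt KH/\Delta$. We first assume $H\ge H_0$, where $H_0$ is a large absolute constant.

**The construction.** Put $\rho=1/96$, $\kappa=\rho/100$, and
$$\beta=\frac H{12\Delta},\qquad M=2\Delta,\qquad b=\kappa\beta,\qquad D=\kappa\sqrt K\beta,\qquad m=1+\Big\lfloor\frac{be^{b^2/2}}4\Big\rfloor .$$
Then $\beta M=H/6$, $\beta^2\le H/288$ and $m\le2e^{H/4}$.

Give each model three independent *marks*: $g_l$ uniform on $\{1,\dots,m\}$, $v_l$ uniform on $[1/2,1]$, and $\xi_l$ exponential with rate $\beta$. Let $Z_1,\dots,Z_m$ be independent $\mathcal N(-b,1)$ variables, and set
$$S_l=\xi_l+v_lZ_{g_l}.$$
Given the marks, this is an instance.

Call model $l$ *central* if $\xi_l\ge M$ and $v_l\in[2/3,5/6]$. Let $N_g$ count the selected central models in group $g$, and let $G_g=\{N_g\ge\rho K\}$. This event is determined by $\widehat A$ and the marks.

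**Step 1: $\sum_g\mathbb P(G_g)\ge c$.** Let $V(z)=2\int_{1/2}^1e^{\beta vz}dv$, and define
$$F_g=\Big\{0<Z_g\le1/\beta,\ \ \sum_{g'\ne g}V(Z_{g'})\le1\Big\}.$$
We have $(m-1)\phi(z+b)\le be^{-bz}/10$, and $V(z)\le e^{\beta z/2}$ for $z\le0$. The second condition in $F_g$ therefore fails with probability at most
$$\mathbb E\sum_{g'\ne g}\min\{1,V(Z_{g'})\}\le\frac b{10}\Big(\frac1b+\frac1{\beta/2-b}\Big)\le\frac12 .$$
It follows that $\sum_g\mathbb P(F_g)\ge\frac m2\int_0^{1/\beta}\phi(z+b)\,dz\ge c$. For the last bound, use $m\ge1$ when $\beta\le1$, and $m\ge be^{b^2/2}/4$ when $\beta>1$.

Fix $Z$ in $F_g$. The number of models with $g_l=g$ and $\xi_l\ge3M$ is binomial with mean $Ke^{H/2}/m\ge8K$. So with probability at least $1/2$, at least $K$ scores are $3M$ or more.

For such a score vector $s$, each selected score below $2M$ adds at least $M$ to the total loss at the instance $(s,0)$. By the regret bound, the expected number of these scores is at most $K\Delta/M=K/2$.

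On $F_g$, all $Z_{g'}\le1/\beta\le M$. A model with $S_l\ge2M$ therefore has $\xi_l\ge M$. Given $(Z,S,U)$, its pair $(g_l,v_l)$ has density proportional to $e^{\beta vZ_{g'}}$ at $(g',v)$. It is thus central and in group $g$ with probability at least $1/(3(e+1))$.

Combining these bounds,
$$\mathbb E[N_g\mid F_g]\ge\frac K{12(e+1)}>2\rho K .$$
Since $N_g\le K$, we get $\mathbb P(G_g\mid F_g)\ge\rho$. This completes the step.

**Step 2: the selected set locates $Z_g$.** We construct functions $\hat z_g$ of $\widehat A$ and the marks such that
$$\sum_g\mathbb E\big[e^{D|Z_g-\hat z_g|};\,G_g\big]\le C .$$
Let $z_0=12/(\rho\beta)$ and $\chi(s)=\min\{1,(s-z_0)_+/(M-2z_0)\}$. Let $\nu(x)$ be the mean of the density proportional to $e^{xv}$ on $[1/2,1]$, and put $\nu_0=\min_{|x|\le12/\rho}\nu'(x)>0$. Define $\hat z_g$ as the smallest minimizer over $[-z_0,z_0]$ of $|\Psi|$, where
$$\Psi(y)=\sum_{l\in\widehat A:\,g_l=g}\chi(\xi_l+v_ly)\,\big(v_l-\nu(\beta y)\big).$$
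For a central model, the factor $\chi$ equals one throughout this range. On $G_g$, for almost every $y$ in the range,
$$\Psi'(y)\le\frac K{M-2z_0}-\nu_0\rho K\beta\le-\tfrac12\nu_0\rho K\beta,$$
because $\beta(M-2z_0)=H/6-24/\rho$ and $H_0$ is large.

Now condition on $(Z,S,U)$ and all labels $g_l$, and write $z=Z_g$. The set $\widehat A$ is fixed. The $v_l$ in group $g$ are independent, with densities proportional to $e^{\beta vz}1\{vz\le S_l\}$. There are two cases.

*Case $|z|\le z_0$.* On $G_g$, the bound on $\Psi'$ and the inequality $|\Psi(\hat z_g)|\le|\Psi(z)|$ give
$$D|z-\hat z_g|\le C|\Psi(z)|/\sqrt K .$$
If $\chi(S_l)>0$ then $S_l>z_0$, so the constraint $vz\le S_l$ is void and $v_l$ has mean $\nu(\beta z)$. Thus $\Psi(z)$ is a sum of at most $K$ independent centered terms bounded by one. Hoeffding's lemma bounds the conditional expectation of $e^{C|\Psi(z)|/\sqrt K}$ by a constant.

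Also, $\sum_g\mathbb P\{|Z_g|\le z_0\}\le1+bz_0e^{bz_0}/5\le C$. So this case contributes at most $C$.

*Case $|z|>z_0$.* The variable $\xi_l=S_l-v_lz$ is exponential with rate $\beta$, conditioned on an interval. The left endpoint of this interval is either $0$ or corresponds to $v_l\in\{1/2,1\}$.

For a central model, $\xi_l$ exceeds that endpoint by at least $x=\min\{M,|z|/6\}$. This has probability at most $e^{-\beta x}$. Since $\rho\beta x\ge2$, the conditional probability of $G_g$ is at most
$$2^Ke^{-\rho K\beta x}\le e^{-\rho K\beta x/2}\le e^{-\rho K\beta|z|/12}+e^{-\rho KH/12}.$$
Moreover, $|z-\hat z_g|\le2|z|$ and $m\phi(z+b)\le(1+b)\phi(z)e^{D|z|}$. This case therefore contributes at most
$$(1+b)\int\phi(z)\,e^{3D|z|}\big(e^{-\rho K\beta|z|/12}+e^{-\rho KH/12}\big)\,dz .$$
Our constants satisfy $3D\le\rho K\beta/24$ and $9D^2/2\le\rho KH/24$. So the contribution is at most
$$(1+b)\min\Big\{1,\frac{48}{\rho\beta}\Big\}+2(1+\sqrt H)e^{-\rho H/24}\le C .$$

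**Step 3: conditional coverage forces long sets.** Fix the marks, a group $g$, a set $A$ for which $G_g$ holds, and $l\in A$ with $g_l=g$. Write $Y=Z_g-\hat z_g$.

Raising the mean of $Z_g$ by $t$ gives an instance with the same $\Sigma$, in which model $l$ has mean $\mu_l+v_lt$. On $\{\widehat A=A\}$, its likelihood ratio is a constant times $e^{tY}$. Conditional coverage at that instance says that
$$\mathbb E\big[e^{tY}\big(1\{\mu_l+v_lt\in\mathcal C_l\}-(1-\alpha)\big);\ \widehat A=A\big]\ge0 .$$
For $\epsilon\le1$ and $0\le t\le\epsilon D$, we have $|e^{tY}-1|\le\epsilon e^{D|Y|}$. Hence
$$\mathbb P\{\mu_l+v_lt\in\mathcal C_l,\ \widehat A=A\}\ge\mathbb E\big[1-\alpha-\epsilon e^{D|Y|};\ \widehat A=A\big].$$
Integrate over $t\in[0,\epsilon D]$, as in Pratt (1961), and use $v_l\ge1/2$. Sum over exactly $\lceil\rho K\rceil$ such indices $l$, then over $A$ and $g$, and average over the marks. Steps 1 and 2 give
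$$2\,\mathbb E\sum_{l\in\widehat A}|\mathcal C_l|\ge\lceil\rho K\rceil\,\epsilon D\,\big((1-\alpha)c-\epsilon C\big).$$
A small $\epsilon$, depending only on $\alpha$, proves the theorem for $H\ge H_0$.

**Step 4: the case $H<H_0$.** Note that $\Delta>1$. If $L<4e^{H_0}$, then $\sqrt KH/\Delta$ is bounded and (4) suffices. Otherwise put
$$K'=\lfloor Le^{-H_0}/2\rfloor,\qquad L'=L-K+K',\qquad H'=\log(L'/K'),\qquad \Delta'=\max\{K\Delta/K',\sqrt{2H'}\}.$$
Then $cK\le K'\le K$, $H_0\le H'\le H_0+\log4$ and $\Delta'\le C\Delta$.

Run the construction on $L'$ models with the primed parameters. Give the other $K-K'$ models a constant score $B$, and add to each $G_g$ the requirement that all of them be selected. On $G_g$, exactly $K'$ of the first $L'$ models are selected, so Steps 2 and 3 are unchanged.

In Step 1, the expected number of selected scores below $2M$ is at most $K\Delta/M\le K'/2$. Given $S$, the added requirement fails with probability at most $K\Delta/(B-\max_{l\le L'}S_l)$ whenever the denominator is positive. This tends to zero as $B\to\infty$. The final inequality for $\mathbb E[N_g\mid F_g]$ was strict, so Step 1 also holds for large $B$. ∎

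### A.5 Proof of Theorem 4

**Regret.** Let $Y=S+\tau\omega-\mu$. Since $\widehat A$ maximizes $\sum_{l\in A}(\mu_l+Y_l)$ and $Y$ is centered, the regret at any instance is at most
$$\mathbb E\frac1K\sum_{l\in\widehat A}Y_l\le\inf_{\lambda>0}\frac1\lambda\log\Big(\frac1K\sum_l\mathbb Ee^{\lambda Y_l}\Big)\le\sqrt{2(1+\tau^2)H}. \tag{10}$$
This uses only that each $Y_l$ is a centered Gaussian with variance at most $1+\tau^2$.

**Length in terms of a second difference.** The function $\pi_A$ is positive. It is log-concave by Prékopa's theorem, being the convolution of a Gaussian density with the indicator of a convex set. Hence $q(r)=\log\pi_A(S+r\Gamma)-r^2/2$ is concave.

For $\delta>0$, put $d_+=(q(\delta)-q(0))/\delta$ and $d_-=(q(0)-q(-\delta))/\delta$. Concavity gives $q(r)-q(0)\ge d_+r$ on $[0,\delta]$, and $q(r)-q(0)\le d_+r$ for $r\le0$.

The integrand in (2) is proportional to $e^{(\theta-T)r+q(r)-q(0)}$. If $x=\theta-T+d_+>0$, its integral over $r<0$ is at most $1/x$, and its integral over $r>0$ is at least $(e^{x\delta}-1)/x$. Therefore $\mathcal P_\theta\le e^{-x\delta}$.

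The symmetric argument applies to $d_-$. So the selective interval has length at most
$$d_--d_++\frac{2\log(2/\alpha)}\delta=\delta+\frac{J+2\log(2/\alpha)}\delta,\qquad J=\log\frac{\pi_A(S)^2}{\pi_A(S+\delta\Gamma)\,\pi_A(S-\delta\Gamma)}. \tag{11}$$

**Bounding the second difference.** Split the event $\{\widehat A=A\}$ by the index $k$ and the value $x$ of the $K$th largest noisy score. With $u_l=(x-s_l)/\tau$,
$$\pi_A(s)=\sum_{k\in A}\int p_s(k,x)\,dx,\qquad p_s(k,x)=\frac{\phi(u_k)}\tau\prod_{l\in A\setminus\{k\}}\Phi(-u_l)\prod_{l\notin A}\Phi(u_l).$$
By Jensen's inequality, $\log(\pi_A(s)/\pi_A(s'))$ is at most the mean of $\log(p_s/p_{s'})$ under the density $p_s/\pi_A(s)$.

Let $\psi=-(\log\Phi)''\in(0,1)$ and $h=\sqrt{2H}>1$, and suppose that $\delta\le\tau/h$. Applying the preceding bound with $s'=S\pm\delta\Gamma$, and using $\|\Gamma\|_\infty\le1$, we obtain
$$J\le\frac{\delta^2}{\tau^2}\,\mathbb E\Big[K+\sum_{l\notin\widehat A}\ \sup_{|y|\le1/h}\psi(u_l+y)\ \Big|\ S,\widehat A\Big]. \tag{12}$$

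From $\psi=(\phi/\Phi)(u+\phi/\Phi)$ we get $\psi(u)\le3(1+u_+)\phi(u_+)$. We claim that for all $u$ and $|y|\le1/h$,
$$\psi(u+y)\le Ch^2\big(\bar\Phi(u)+K/L\big).$$

- For $u\le0$, use $\psi\le1\le2\bar\Phi(u)$.
- For $0<u\le h+1$, use $\phi((u+y)_+)\le e^2\phi(u)\le e^2(1+u)\bar\Phi(u)$.
- For $u>h+1$, use $\psi(u+y)\le3(1+h)\phi(h)$ and $e^{-h^2/2}=K/L$.

Let $x_l$ be the $K$th largest noisy score among the models other than $l$. If $l\notin\widehat A$, then $x=x_l$. Also, $\bar\Phi((x_l-S_l)/\tau)=\mathbb P\{l\in\widehat A\mid S,\omega_{-l}\}$. It follows that
$$\mathbb E\sum_{l\notin\widehat A}\bar\Phi(u_l)\le\sum_l\mathbb P\{l\in\widehat A\}=K .$$
So (12) gives $\mathbb EJ\le C\delta^2h^2K/\tau^2$. Take $\delta=\min\{1,\tau/(h\sqrt K)\}$. Then $\mathbb EJ\le C$, and (11) bounds the expected length by $C_\alpha(1+\sqrt{KH}/\tau)$. ∎
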